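\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\LT}{\mathrm{LT}}

\title{A Counting Proof for Conformal Outlier Detection\\
under Contaminated Reference Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal outlier detection compares a new observation with a reference sample, and it can lose power when that sample itself contains outliers. The \texttt{Label-Trim} method of Bashari, Sesia and Romano recovers power by checking the $m$ highest-scoring reference points and discarding those confirmed to be outliers. Their main theorem bounds the type-I error rate of this method. This paper gives a short, self-contained proof of that theorem. We let each inlier take a turn as the test point, and we bound the number of rejections by examining the rejected inlier with the lowest score. Taking one expectation then gives the result. The argument also strengthens the theorem: the restriction on the labeling budget $m$ is unnecessary, an additive error term disappears, and tied scores are allowed. Two examples show that the resulting bound is attained.
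\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

This paper concerns the false alarm rate of an outlier detector whose reference data have been partly cleaned by hand. A conformal detector ranks the score of a new observation among the scores of a reference sample, and it raises an alarm when the new score falls in the top $\alpha$ fraction. If the sample consists of inliers only, a false alarm has probability at most $\alpha$ \citep{vovk2005,bates2023}. Outliers hidden in the sample tend to take up the top ranks, which makes real anomalies harder to flag.

\citet{bashari2025} proposed a remedy called \texttt{Label-Trim}. An annotator inspects the $m$ reference points with the highest scores, and those found to be outliers are deleted. Their main result, Theorem~3.1 of that paper, is a finite-sample bound on the type-I error rate after this cleaning. The obstacle to proving it is an asymmetry. Reference inliers use up annotations, and so they influence which outliers are deleted, whereas the test point does not.

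\subsection{Outline and Contributions}

The original proof restores symmetry through an auxiliary ``mirror'' procedure, which must then be compared with the real one. This leads to our first question.

\medskip\noindent
\textbf{Q1:} \emph{Can the error bound be obtained directly, by counting ranks?}
\medskip

After recalling the method and its guarantee in Section~\ref{sec:setup}, we show in Section~\ref{sec:methods} that it can. The asymmetry always acts in the favorable direction, so there is no need to remove it. The bound is the expectation of one deterministic inequality, Lemma~\ref{lem:count}.

The original theorem assumes $m\le\alpha(n+1)$, where $n$ is the size of the reference sample. It also contains an additive term $1/(n_0+1)$, where $n_0$ is the number of reference inliers. Both enter through the comparison with the mirror procedure, which suggests a second question.

\medskip\noindent
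\textbf{Q2:} \emph{Are the budget restriction and the additive term needed?}
\medskip

Theorem~\ref{thm:main} shows that neither is, and Section~\ref{sec:examples} gives examples in which the improved bound is an equality. The complete proof is in Appendix~\ref{app:proofs}. It relies on no earlier result.

\subsection{Related Work}

The closest work is \citet{bashari2025}, to whom the method and the form of the bound are due. So is the idea that inliers and outliers share a limited number of places above the threshold. Their Appendix~A.3 contains the only earlier proof of the theorem that we know. It converts the p-value into a quantile, inserts the test score to obtain a second quantile, and obtains a third from the mirror procedure, which spends $m+1$ annotations on all $n+1$ points. An analysis of three cases, using the budget restriction, orders the last two quantiles. The error of the mirror procedure is then bounded conditionally on the unordered scores and the annotations, and that bound is translated back to the real procedure. The proof below needs no mirror procedure and no conditioning, and its only quantile is the one in the statement.

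Our tools are familiar ones. Counting the points that would be rejected if they were the test point is the classical argument for conformal validity \citep{vovk2005}. A deterministic, weighted form of this count appears in \citet{harrison2012}. \citet{barber2021,barber2023} count such points under the name ``strange points'', and the second of these papers also swaps the test point with each data point. Looking at the least extreme rejected point is a standard step in arguments of this kind. What we add is the observation that a swap can change the cleaned set in only one direction (Proposition~\ref{prop:swap}), which lets the count go through with no loss. \citet{angelopoulos2026} gives general risk bounds through leave-one-out stability. Like the mirror argument, that approach compares the method with a reference algorithm run on all $n+1$ points.

Other studies of contaminated calibration data treat different procedures. \citet{sesia2023} and \citet{clarkson2024} analyze conformal prediction with noisy or contaminated calibration samples. \citet{araz2026} use a stochastic-dominance coupling for a reference sample that has not been cleaned. \citet{wang2026} studies trimming at a score threshold without annotations, which may delete inliers as well as outliers.

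\section{Setup and Preliminary Results}\label{sec:setup}

\subsection{Contaminated Calibration Data}

The calibration indices $[n]=\{1,\dots,n\}$ are partitioned into fixed sets $\D_{\mathrm{inlier}}$ and $\D_{\mathrm{outlier}}$, of sizes $n_0$ and $n_1$. The analyst does not know this partition. The calibration points and the test point $X_{n+1}$ are independent, with
\begin{equation}\label{eq:setup}
X_i\sim\p_0 \ \ (i\in\D_{\mathrm{inlier}}),\qquad
X_i\sim\p_1 \ \ (i\in\D_{\mathrm{outlier}}),\qquad
\mathcal H_0:\ X_{n+1}\sim\p_0 .
\end{equation}
A real-valued score function $s$, fitted on separate data and treated as fixed, gives the scores $S_i=s(X_i)$. High scores suggest outliers.

\subsection{The \texttt{Label-Trim} Method}

Fix a labeling budget $m\in\{0,\dots,n\}$. The method ranks the calibration indices by score, annotates the top $m$, and deletes the outliers among them. Thus every inlier is retained, and \emph{an outlier is retained exactly when at least $m$ calibration indices rank above it}.

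\citet{bashari2025} take the scores to be distinct in their proofs. We allow ties, and we break them in this ranking by an arbitrary fixed order of the indices. Our bound holds for every such order, and hence also for an order drawn independently of the data.

Let $O\subseteq\D_{\mathrm{outlier}}$ be the set of retained outliers. Put $\hat n_1^{\LT}=|O|$ and $n^{\LT}=n_0+|O|$. The cleaned calibration set is $\D^{\LT}_{\mathrm{cal}}=\D_{\mathrm{inlier}}\cup O$, and the method rejects $\mathcal H_0$ when the p-value
\begin{equation}\label{eq:pvalue}
\hat p^{\LT}_{n+1}
=\frac{1+\sum_{i\in\D^{\LT}_{\mathrm{cal}}}\ind[S_i\ge S_{n+1}]}{1+n^{\LT}}
\end{equation}
is at most $\alpha$.

\subsection{The Known Guarantee}

Write $\hat Q^{\LT}_{1-\alpha}$ for the $\lceil(1-\alpha)(n^{\LT}+1)\rceil$-th smallest entry in the list formed by the $n^{\LT}$ cleaned calibration scores and $\infty$. Write $\hat F^{\LT}_1$ for the empirical distribution function of the scores indexed by $O$. When $O$ is empty, this function is multiplied by zero below, and we set it to $0$.

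\begin{theorem}[{\citealp[Theorem~3.1]{bashari2025}}]\label{thm:known}
Suppose that \eqref{eq:setup} and $\mathcal H_0$ hold. If $\alpha\in(0,1)$ and $m\le\alpha(n+1)$, then
\[
\p\big(\hat p^{\LT}_{n+1}\le\alpha\big)\le
\alpha+\frac1{n_0+1}
-\E\left[\frac{\hat n^{\LT}_1}{n_0+1}
\Big(1-\alpha-\hat F^{\LT}_1\big(\hat Q^{\LT}_{1-\alpha}\big)\Big)\right].
\]
\end{theorem}

This statement will follow from Theorem~\ref{thm:main}.

\section{Methods}\label{sec:methods}

\subsection{Key Idea: Testing Each Inlier in Turn}

Let $I=\D_{\mathrm{inlier}}\cup\{n+1\}$. For $j\in I$, define \emph{run $j$} to be \texttt{Label-Trim} applied to the vector $(S_1,\dots,S_{n+1})$ with entries $j$ and $n+1$ swapped. Run $n+1$ is the actual run. The symbols $S_i$ always denote the scores before any swap.

Let $O_j$ be the set of outliers retained in run $j$, and let $p_j$ be the p-value of that run. Its test score is $S_j$, and its calibration inliers have the scores $S_i$ with $i\in I\setminus\{j\}$. Therefore \eqref{eq:pvalue} becomes
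\begin{equation}\label{eq:pj}
p_j=\frac{1}{|I\cup O_j|}\sum_{i\in I\cup O_j}\ind[S_i\ge S_j].
\end{equation}

Under $\mathcal H_0$, the type-I error rate is the expected fraction of runs that reject. Different runs may retain different outliers, but this does no harm. Compared with the actual run, run $j$ can only gain an outlier lying above $S_j$ or lose an outlier lying below $S_j$. Either change makes $S_j$ look less extreme. So an inlier that is rejected in its own run also belongs to the top $\alpha$ fraction of the single set $I\cup O$, where all such inliers can be counted together.

\subsection{Counting the Rejections}

Define the set of rejecting runs and the set of retained outliers above the threshold:
\[
R=\{j\in I: p_j\le\alpha\},\qquad
B=\big\{i\in O: S_i>\hat Q^{\LT}_{1-\alpha}\big\}.
\]
The next lemma says that the two sets fit together into the top $\alpha$ fraction of $I\cup O$. It involves no probability.

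\begin{lemma}\label{lem:count}
For every score vector in $\mathbb R^{n+1}$, every $m\in\{0,\dots,n\}$ and every $\alpha\in(0,1)$,
\[
|R|+|B|\le\alpha\,(n^{\LT}+1).
\]
\end{lemma}

\subsection{Error Control for Every Labeling Budget}

Taking expectations in Lemma~\ref{lem:count} gives the main result.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:setup} and $\mathcal H_0$ hold. For every $\alpha\in(0,1)$ and every $m\in\{0,\dots,n\}$,
\begin{equation}\label{eq:main}
\p\big(\hat p^{\LT}_{n+1}\le\alpha\big)\le
\alpha-\E\left[\frac{\hat n^{\LT}_1}{n_0+1}
\Big(1-\alpha-\hat F^{\LT}_1\big(\hat Q^{\LT}_{1-\alpha}\big)\Big)\right].
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} implies Theorem~\ref{thm:known}, since it assumes less and its right-hand side is smaller by $1/(n_0+1)$. It also contains the known bounds at both ends of the range of budgets. For $m=0$ it is the bound for uncleaned data in Lemma~2.2 of \citet{bashari2025}. For $m=n$ no outlier remains, and it is the usual conformal guarantee.

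In particular, the type-I error rate is at most $\alpha$ whenever $\E|B|\ge\alpha\,\E|O|$. This condition asks that, on average, at least a fraction $\alpha$ of the retained outliers lie above the threshold. \citet[Section~4.1]{bashari2025} found in experiments that error control persists for budgets larger than $\alpha(n+1)$. Theorem~\ref{thm:main} provides a guarantee in that range.

\section{Examples}\label{sec:examples}

Equality can hold in \eqref{eq:main}, with a correction term of either sign. In both examples the inlier scores are uniform on $(0,1)$. The rank $U=\sum_{i\in I}\ind[S_i\ge S_{n+1}]$ is then uniform on $\{1,\dots,n_0+1\}$.

\paragraph{Outliers with high scores}
Let the outlier scores be uniform on $(1,2)$, and let $m\le n_1$. Exactly $r=n_1-m$ outliers are retained. Suppose that $k=\alpha(n_0+1+r)$ is an integer larger than $r$. The method rejects when $U+r\le k$, which has probability $(k-r)/(n_0+1)$. The threshold is an inlier score, so $\hat F_1^{\LT}(\hat Q^{\LT}_{1-\alpha})=0$. The right-hand side of \eqref{eq:main} is therefore
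\[
\alpha-\frac{r(1-\alpha)}{n_0+1}=\frac{k-r}{n_0+1}.
\]

\paragraph{Outliers with low scores}
Let the outlier scores be uniform on $(-1,0)$, and let $m\le n_0$. No outlier is deleted. Suppose that $k=\alpha(n+1)$ is an integer with $k\le n_0$. The method rejects when $U\le k$, which has probability $k/(n_0+1)$. The threshold is again an inlier score, but now $\hat F_1^{\LT}(\hat Q^{\LT}_{1-\alpha})=1$ if $n_1>0$. The right-hand side of \eqref{eq:main} is
\[
\alpha+\frac{\alpha n_1}{n_0+1}=\frac{k}{n_0+1}.
\]
This exceeds $\alpha$ when $n_1>0$, so the correction term cannot be omitted.

\section{Discussion}

The guarantee for \texttt{Label-Trim} comes from the same rank count as the guarantee for clean data, together with one fact about sorting. The proof uses \eqref{eq:setup} only to ensure that swapping the test score with an inlier score preserves the joint law of the scores. It therefore applies whenever the scores indexed by $I$ are exchangeable given the outlier scores. The outliers may be dependent and need not share a distribution.

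The bound keeps some limitations of the original. It averages over the calibration sample, it assumes correct annotations, and its correction term depends on outliers that were never identified. It also concerns a single test point. A natural next question is whether a similar swap yields false discovery rate bounds when many test points share one cleaned reference set.

\appendix

\section{Mathematical Proofs}\label{app:proofs}

\subsection{An Auxiliary Result}

\begin{proposition}\label{prop:swap}
Let $j\in I$. Every $i\in O\setminus O_j$ has $S_i\le S_j$, and every $i\in O_j\setminus O$ has $S_i\ge S_j$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
For $j=n+1$ both sets are empty. Otherwise the swap changes only the $j$-th calibration score, so the other calibration indices keep their relative order. If $i\in O\setminus O_j$, the swap has lowered the number of indices ranked above $i$, so $j$ was above $i$ before the swap. If $i\in O_j\setminus O$, the swap has raised that number, so $j$ was below $i$ before the swap.
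\end{proof}

\subsection{Counting the Rejections}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Write $Q=\hat Q^{\LT}_{1-\alpha}$ and $N=n^{\LT}+1=|I\cup O|$. The sets $R$ and $B$ are disjoint subsets of $I\cup O$. We may assume that $R\cup B$ is nonempty, and we let $j$ be a member with the lowest score.

Suppose that $S_j>Q$. Then $Q$ is finite, so by its definition at least $(1-\alpha)N$ members of $I\cup O$ have score at most $Q$. None of them lies in $R\cup B$, and the claim follows.

Suppose instead that $S_j\le Q$. Then $j\in R$, and every score in $B$ is strictly larger than $S_j$. Hence
\begin{align*}
|R|+|B|-\alpha N
&\overset{(i)}{\le}
\sum_{i\in I}\big(\ind[S_i\ge S_j]-\alpha\big)
+\sum_{i\in O}\big(\ind[S_i>S_j]-\alpha\big)\\
&\overset{(ii)}{\le}
\sum_{i\in I}\big(\ind[S_i\ge S_j]-\alpha\big)
+\sum_{i\in O_j}\big(\ind[S_i\ge S_j]-\alpha\big)
\overset{(iii)}{\le}0 .
\end{align*}
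The three steps hold for the following reasons.
\begin{itemize}
\item[(i)] Scores in $R$ are at least $S_j$, and scores in $B$ exceed $S_j$.
\item[(ii)] By Proposition~\ref{prop:swap}, each term that is dropped equals $-\alpha$, and each term that is added equals $1-\alpha$. The other terms do not decrease.
\item[(iii)] By \eqref{eq:pj}, the two sums add up to $|I\cup O_j|\,(p_j-\alpha)$, and $p_j\le\alpha$ because $j\in R$. \qedhere
\end{itemize}
\end{proof}

\subsection{Error Control for Every Labeling Budget}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under $\mathcal H_0$, swapping $S_{n+1}$ with $S_j$ for $j\in I$ preserves the law of the score vector. So each $p_j$ has the law of $\hat p^{\LT}_{n+1}$. By Lemma~\ref{lem:count},
\[
(n_0+1)\,\p\big(\hat p^{\LT}_{n+1}\le\alpha\big)
=\E|R|
\le\alpha(n_0+1)-\E\big[\,|B|-\alpha\,\hat n_1^{\LT}\big].
\]
Substituting $|B|=\hat n^{\LT}_1\big(1-\hat F^{\LT}_1(\hat Q^{\LT}_{1-\alpha})\big)$ and dividing by $n_0+1$ gives \eqref{eq:main}.
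\end{proof}

\end{document}
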